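# On Convex Estimators for Frequency Moments of Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second frequency moment of a stream can be read off a linear sketch by taking a Euclidean norm. For $0<p<2$, the known small sketches of $F_p=\sum_i|f_i|^p$ are decoded by non-convex operations, such as medians, geometric means, or the thresholds of Ganguly and Cormode. We determine the cost of doing without such operations.

Fix $p$. Consider a random linear sketch with $r$ counters whose estimator has convex sublevel sets, for example an arbitrary norm. Suppose that it approximates any $d$ given streams within a factor $1+\epsilon$ with probability $1-\delta\ge 3/4$, and that the domain size is at least a suitable polynomial in $r$ and $\epsilon+1/\epsilon$. We prove that $r=\Omega((d/(\delta\epsilon^p))^{1/(p-1)})$ for $1<p<2$, and that $\log 2r=\Omega(d/(\delta\epsilon))$ for $p=1$. For $p<1$, no number of counters suffices once $\delta\epsilon^p/d$ is below a constant. For $1\le p<2$ and $\epsilon\le1$, we prove matching upper bounds using dense matrices. In particular, on large domains the optimal dimension of an oblivious $\ell_1$ subspace embedding is $2^{\Theta(d/(\epsilon\delta))}$. The previous bounds were $2^{\Omega(\sqrt d)}$ and $2^{\tilde O(d/(\epsilon\delta))}$.

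## 1 Introduction

Applications that monitor many data streams often keep a short sketch of each, and later compare, cluster or fit models to the sketches in place of the data. The form of the estimator then matters as well as the size of the sketch. If estimated distances are given by a norm, they obey the triangle inequality, and convex problems about the data remain convex problems about the sketches.

A stream of updates $(i,v)$, each adding the integer $v$ to $f_i$, defines a frequency vector $f\in\mathbb Z^n$. Its $p$th moment is $F_p=\|f\|_p^p$. A *linear sketch with $r$ counters* is a random pair $(A,g)$, chosen independently of the data, with $A\in\mathbb R^{r\times n}$ and $g:\mathbb R^r\to\mathbb R$. The estimator $g$ may depend on $A$ in any way. The pair is *correct on $f$* if

$$\|f\|_p\le g(Af)\le(1+\epsilon)\|f\|_p .$$

We call the sketch *convex* if every sublevel set $\{z:g(z)\le\tau\}$ is convex. This includes all norms and all convex functions. The property survives increasing transformations of $g$, so it is immaterial whether we estimate $F_p$ or its $p$th root.

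We ask how many counters a convex sketch needs in order to be correct on any $d$ given vectors simultaneously, with probability $1-\delta$. The case $d=1$ is ordinary moment estimation.

### 1.1 Review

The $F_2$ estimator of Alon, Matias and Szegedy [1] averages the squares of $O(\epsilon^{-2})$ counters, and so is convex.

*Estimators for $p<2$.* Indyk [6] takes a median of $p$-stable sketches, which handles $d$ vectors with $O(\epsilon^{-2}\log(d/\delta))$ counters. Li [12] uses a geometric mean. Ganguly and Cormode [5] obtain fast updates by hierarchical sampling. They use $\epsilon^{-2-p}$ counters up to logarithmic factors, and succeed with probability $3/4$. Their estimator combines medians, thresholds and a rule for choosing among levels. Later work simplified this approach [2] and achieved optimal space [9], also with fast updates [8]. These improvements all retain non-convex estimators.

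*Norms as estimators.* Stable embeddings of $\ell_p$ into $\ell_1$ and other normed spaces go back to Johnson and Schechtman [7] and Pisier [15]. Brinkman and Charikar [3] rule out strong dimension reduction from $\ell_1$ into $\ell_1$ for large point sets.

An *oblivious subspace embedding* is a random linear map that, with good probability, approximately preserves the norm on any fixed $d$-dimensional subspace. For maps from $\ell_p^n$ to $\ell_p^r$, with $1\le p<2$ and $n$ large, Wang and Woodruff [17] show that the distortion is $\Omega(d^{1/p}/\log^{2/p}r)$. For constant distortion this gives $r=2^{\Omega(\sqrt d)}$. Li, Woodruff and Yasuda [13] achieve distortion $1+\epsilon$ for $p=1$ with $r=2^{\tilde O(d/(\epsilon\delta))}$.

*Limitations of the known bounds.* These lower bounds prescribe the target norm, and they get their strength from having many input vectors. They leave open whether a well-chosen norm could decode a single stream from as few counters as in [5].

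*Contributions.* Define

$$\Lambda_p(r)=\begin{cases}1&0<p<1,\\ \log_2 2r&p=1,\\ r^{p-1}&1<p<2.\end{cases}$$

Theorem 9 shows that every convex sketch satisfies

$$\Lambda_p(r)=\Omega\!\left(\frac{d}{\delta\epsilon^p}\right).$$

This holds for fixed $p$, all $\epsilon>0$ and all $\delta\le1/4$, provided that $n$ is at least a polynomial in $r$ and $\epsilon+1/\epsilon$. Integer inputs of polynomial magnitude suffice.

Theorem 11 matches the bound in all three parameters when $1\le p<2$ and $\epsilon\le1$. Its estimator is a multiple of the $\ell_1$ norm, and it is correct on the whole span of the $d$ vectors. At $p=1$ the two theorems improve the bounds of [17] and [13], respectively. At $d=1$ the first shows that the size attained in [5] is impossible with a convex estimator whenever $p<\sqrt2$.

As in [17], our hard input has mass at many scales, and the factor $d$ comes from independent trials. The main new step is a counting argument. We stretch one coordinate of a correctly estimated vector so that the estimate becomes too large. Convexity then shows that different vectors and coordinates produce different errors.

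*Organization.* Section 2 collects standard tools. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 concludes.

## 2 Review of probabilistic tools

Throughout, $p$ is fixed, and $c,C$ denote positive constants that depend only on $p$ and may change from line to line. For $v\in\mathbb R^n$, let

$$\|v\|_*=\min\{\|v'\|_1+\sqrt r\,\|v''\|_2:\ v=v'+v''\}.$$

This norm governs the tails of sums with random signs [14]. We need the following uniform version of that fact.

**Lemma 1.** *Let $V\subseteq\mathbb R^n$ be a subspace of dimension at most $r$, where $r\ge1$. Let $y$ have independent symmetric coordinates. With probability at least $0.99$, every $\ell\in V$ satisfies $\langle\ell,y\rangle\le 8\,\|(\ell_jy_j)_j\|_*$.*

*Proof.* Condition on the magnitudes, and write $y_j=\sigma_j|y_j|$ with independent uniform signs. The space $\{(\ell_j|y_j|)_j:\ell\in V\}$ has dimension at most $r$. Its $\|\cdot\|_*$ unit sphere therefore has a $\frac12$-net of size at most $5^r$.

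For a net point with optimal decomposition $v=v'+v''$, Hoeffding's inequality gives
$$\langle\sigma,v\rangle\le\|v'\|_1+4\sqrt r\|v''\|_2\le4$$
except with probability $e^{-8r}$. Since $5^re^{-8r}<0.01$, this holds on the whole net with the required probability. The supremum $S$ over the sphere then satisfies $S\le4+S/2$. Finally, $\|\cdot\|_*$ is invariant under sign changes. □

The next two facts are used only for the upper bound. Their use in combination is familiar from [16, 4].

**Lemma 2 (Lewis [11]).** *Let $1\le p<2$. Every $d$-dimensional subspace of $\mathbb R^n$ is the column space of an $n\times d$ matrix $U$ whose nonzero rows $u_j$ satisfy $\sum_j\|u_j\|_2^{p-2}u_ju_j^T=I_d$.*

Taking the trace gives the first relation below. The second follows from $\|z\|_2^2=\sum_j\|u_j\|_2^{p-2}\langle u_j,z\rangle^2\le\|z\|_2^{2-p}\|Uz\|_p^p$.

$$\sum_j\|u_j\|_2^p=d,\qquad \|z\|_2\le\|Uz\|_p. \tag{1}$$

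**Lemma 3 (Symmetrization and contraction [10, Lemma 6.3 and Theorem 4.12]).** *Let $Y_1,\dots,Y_r$ be independent bounded random vectors in $\mathbb R^d$, and let $B$ be a subset of the Euclidean unit ball. Then*

$$\mathsf E\sup_{z\in B}\Big|\sum_i\big(|\langle Y_i,z\rangle|-\mathsf E|\langle Y_i,z\rangle|\big)\Big|^2\le16\sum_i\mathsf E\|Y_i\|_2^2 .$$

## 3 A lower bound for convex estimators

In this section $0<p<2$ and $\epsilon>0$. For a sufficiently large constant $C_0=C_0(p)$, chosen last, we assume

$$n\ge\big(r(\epsilon+1/\epsilon)\big)^{C_0}\ \text{ if }p\ge1,\qquad n\ge(\epsilon+1/\epsilon)^{C_0}\ \text{ if }p<1. \tag{2}$$

We construct one input distribution on which every fixed pair $(A,g)$ with convex sublevel sets errs often. Convexity attaches a linear functional in the row space of $A$ to a typical correctly estimated vector. The row space has small dimension, so Lemma 1 forces some coordinates to contribute noticeably to this functional. Stretching those coordinates produces the errors.

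*The distribution.* Put

$$K=10^4,\qquad q=1+1/K,\qquad\theta=\min(\epsilon,1/100).$$

Let $R=q^{2L}$, where $L$ is the largest integer with $C_1R^p\le\theta^2n$, and $C_1$ is the constant fixed in Lemma 4. Thus $n\le CR^p/\theta^2$. By (2), taking $C_0$ large makes $R$ exceed any prescribed constant power of $r(\epsilon+1/\epsilon)$, or of $\epsilon+1/\epsilon$ when $p<1$.

Let $x\in\mathbb R^n$ have independent symmetric coordinates, with magnitudes in $\{1,q,q^2,\dots\}$ distributed according to

$$\Pr\{|x_j|=v\}\ \propto\ v^{-p}\min\{1,(R/v)^3\}.$$

The normalizing constant lies between $1$ and $C$. Write $P$ for the law of $x$, and define $m$ by $m^p=\mathsf E\|x\|_p^p$. Split $x=x^{lo}+x^{hi}$, where $x^{lo}$ retains the coordinates of magnitude at most $\sqrt R$.

For $t=\pm q^u$ with $u\ge0$ an integer, let $x[j,t]$ denote $x$ with coordinate $j$ multiplied by $t$. The definition of $P$ gives

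$$P(x[j,t])\ge|t|^{-5}P(x),\qquad P(x[j,t])=|t|^{-p}P(x)\ \text{ if }|tx_j|\le R. \tag{3}$$

Let $\mathcal X$ be the finite set of vectors in the support of $P$ with $\|x\|_p\le(1+\theta)m$. Call $x$ *regular* if

$$\|x\|_p\ge(1-\theta)m,\qquad \|x^{hi}\|_p\le0.8m,\qquad\|x^{lo}\|_p^p\ge m^p/3,$$

and

$$\|x\|_p^p+\max(3\|x\|_\infty,R)^p\le(1+\theta)^pm^p .$$

A regular vector lies in $\mathcal X$. So does $x[j,t]$ whenever $|t|\le3$ or $|tx_j|\le R$.

**Lemma 4.** *If $C_1$, and then $C_0$, are large enough, $x$ is regular with probability at least $0.99$.*

The proof is a second moment calculation, given in Appendix A.

*The tests.* To each $x\in\mathcal X$ we assign three test vectors.

- If $\epsilon\le1/100$, they are $x$, $\frac54x^{hi}$ and $bx$, where $b=1+4/\lfloor1/\epsilon\rfloor$.
- If $\epsilon>1/100$, they are $x$, $-x$ and $bx^{lo}$, where $b=\lceil2\cdot3^{1/p}(1+\epsilon)\rceil$.

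The hard distribution $\mathcal H$ draws $x$ from $P$ and returns a uniformly chosen test vector of $x$. It returns $0$ if $x\notin\mathcal X$.

Fix a pair $(A,g)$ with convex sublevel sets. Let $V$ be the row space of $A$, and let $\mathrm{err}$ be the error probability of the pair under $\mathcal H$. In Lemmas 5–8 we assume $\mathrm{err}\le0.29$.

Call a test vector $y$ *accepted* if $g(Ay)\le\tau$, where $\tau=(1+\epsilon)(1+\theta)m$. Let $Z$ be the set of accepted vectors in $\mathcal X$. Let $G$ be the set of regular vectors on all three of whose tests the pair is correct. A vector of $\mathcal X$ on which the pair is correct is accepted. Therefore

$$G\subseteq Z,\qquad P(G)\ge0.99-3\,\mathrm{err}\ge0.1,\qquad P(\mathcal X\setminus Z)\le3\,\mathrm{err}. \tag{4}$$

The next lemma is our only use of convexity.

**Lemma 5.** *There is a number $0<\eta\le C\epsilon$ such that each $x\in G$ has a vector $\ell^x\in V$ with*

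$$\langle\ell^x,x^{lo}\rangle\ge1\qquad\text{and}\qquad\langle\ell^x,y-x\rangle<\eta\ \text{ for all }y\in Z. \tag{5}$$

*Proof.* Let $Q$ be the convex hull of the finitely many points $Ay$ with $y$ accepted. Then $Q$ is compact, and $g\le\tau$ on $Q$.

Suppose that $\epsilon\le1/100$. Then $\theta=\epsilon$ and $1+4\epsilon\le b\le1+4.1\epsilon$. Correctness on $bx$ gives $g(bAx)\ge b(1-\epsilon)m>\tau$, so $bAx\notin Q$. Strict separation yields $\ell\in V$ with
$$\langle\ell,y\rangle<b\langle\ell,x\rangle\quad\text{for all accepted }y.$$
Taking $y=x$ shows that $\langle\ell,x\rangle>0$, and we rescale so that $\langle\ell,x\rangle=10$. The second inequality in (5) now holds with $\eta=41\epsilon$. The test $\frac54x^{hi}$ has norm at most $m$, so it is accepted. Hence $\langle\ell,x^{hi}\rangle<8b<9$, which gives the first inequality.

Suppose that $\epsilon>1/100$. Now $g(bAx^{lo})\ge2(1+\epsilon)m>\tau$. Separation yields $\ell\in V$ with $\langle\ell,y\rangle<b\langle\ell,x^{lo}\rangle$ for all accepted $y$. Both $x$ and $-x$ are accepted, so the right side is positive. Rescale so that $\langle\ell,x^{lo}\rangle=1$. Adding the inequalities for $y$ and $-x$ proves (5) with $\eta=2b$. □

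*Stretching a coordinate.* For $x\in G$, define the *contribution* of coordinate $j$, and the largest absolute contribution, by

$$a_j(x)=\ell^x_jx_j,\qquad M(x)=\max_j|a_j(x)|.$$

Two observations drive the counting. First, (5) gives

$$(t-1)a_j(x)\ge\eta\quad\Longrightarrow\quad x[j,t]\notin Z. \tag{6}$$

Second, suppose that $x[j,t]=x'[j',t']$, with $x,x'\in G$ and $j\ne j'$. Then $x'$ arises from $x$ by multiplying coordinate $j$ by $t$ and dividing coordinate $j'$ by $t'$. Since $x'\in Z$, (5) gives

$$(t-1)a_j(x)+(1/t'-1)a_{j'}(x)<\eta. \tag{7}$$

Set $\lambda=2K^2\eta$ and $G_0=\{x\in G:M(x)\le\lambda\}$. We first show that contributions larger than $\lambda$ are rare.

**Lemma 6.** $P(G\setminus G_0)\le0.03$.

*Proof.* For each $x\in G\setminus G_0$, choose an index $j(x)$ attaining $M(x)$. Divide these vectors into two sets $G^+$ and $G^-$, according to the sign of that contribution. For each sign, we claim that the map

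$$(x,u)\mapsto x[j(x),\pm q^u],\qquad x\in G^\pm,\quad 1\le u\le K,$$

is injective. Suppose that two distinct pairs have the same image $x[j,t]=x'[j',t']$, labelled so that $|t|\ge|t'|$.

Suppose first that $j\ne j'$. For the positive sign, the left side of (7) is at least
$$(t+1/t'-2)M(x)\ge\frac{(t-1)^2}{t}M(x)\ge\frac{M(x)}{2K^2}>\eta .$$
For the negative sign, it is at least $(|t|-1/|t'|)M(x)\ge M(x)/K>\eta$. Both contradict (7).

Suppose next that $j=j'$. Then $x'=x[j,\rho]$ with $\rho=t/t'\ge q$. For the positive sign,
$$\langle\ell^x,x'-x\rangle=(\rho-1)M(x)>\eta.$$
For the negative sign,
$$\langle\ell^{x'},x-x'\rangle=(1-1/\rho)M(x')>\eta.$$
Both contradict (5), and the claim follows.

Since $q^K\le e$, (3) shows that each image has probability at least $e^{-5}P(x)$. Thus $Ke^{-5}P(G^\pm)\le1$, and $2e^5/K<0.03$. □

We next count the smaller contributions. For $x\in G_0$ and an integer $s\ge0$, let $N_s(x)$ be the number of indices $j$ with

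$$\lambda2^{-s-1}<|a_j(x)|\le\lambda2^{-s}\qquad\text{and}\qquad|\ell_j^x|\ge16\lambda/R. \tag{8}$$

Set $N_s(x)=0$ outside $G_0$. For $x\in G_0$, every index satisfying the second condition is counted for exactly one $s$. Fix any $\beta$ with $3\,\mathrm{err}<\beta\le1$.

**Lemma 7.** *For every $s\ge0$, $\mathsf E[N_s]\le512\cdot2^{ps}\beta$.*

*Proof.* Choose a power $t_s$ of $q$ in $[2^{s+3},2^{s+4}]$. Consider the pairs $(x,j)$ counted by $N_s$ whose contribution has a given sign, and let $t=\pm t_s$ have that sign. By (8),

$$(t-1)a_j(x)\ge3.5\lambda,\qquad |tx_j|=\frac{t_s|a_j(x)|}{|\ell_j^x|}\le R .$$

Regularity and (6) place $x[j,t]$ in $\mathcal X\setminus Z$. By (3), its probability is $t_s^{-p}P(x)$.

The map $(x,j)\mapsto x[j,t]$ is injective on these pairs. A collision with $j=j'$ forces $x=x'$. A collision with $j\ne j'$ makes the left side of (7) at least $3.5\lambda-2\lambda>\eta$.

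Summing over the pairs and both signs, and using (4), we get $t_s^{-p}\,\mathsf E[N_s]\le2\beta$. Finally, $t_s^p\le256\cdot2^{ps}$. □

The contributions of the low coordinates must nevertheless sum to at least $1$. This is where the number of counters enters.

**Lemma 8.** $\mathrm{err}\ge c/(\epsilon^p\Lambda_p(r))$.

*Proof.* Let $s_1\ge0$ be the largest integer with $512\beta\sum_{0\le s<s_1}2^{ps}\le0.01$. Then
$$c/\beta\le2^{ps_1}\le C/\beta.$$
By Lemma 7, with probability at least $0.99$ we have $N_s=0$ for every $s<s_1$.

Let $\mathcal E$ be the event that this happens, that $x\in G_0$, and that the conclusion of Lemma 1 holds for $V$ and $y=x^{lo}$. By (4) and Lemma 6,
$$P(\mathcal E)\ge0.1-0.03-0.01-0.01=0.05.$$

*Case $1\le p<2$.* Put $s_2=s_1+\lceil(\log_2r)/p\rceil$, so that $cr/\beta\le2^{ps_2}\le Cr/\beta$. Lemma 1 is uniform over $V$, so on $\mathcal E$ it applies to $\ell^x$. Put the contributions with $s_1\le s<s_2$ in the $\ell_1$ part of $\|\cdot\|_*$, and all the others in the $\ell_2$ part. By (5), on $\mathcal E$,

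$$\frac18\le\lambda\sum_{s_1\le s<s_2}2^{-s}N_s+\lambda\sqrt r\Big(\sum_{s\ge s_2}4^{-s}N_s\Big)^{1/2}+\frac{16\lambda\sqrt r}{R}\|x^{lo}\|_2. \tag{9}$$

The right side is always nonnegative, so its expectation is at least $1/160$. We bound the three terms in turn.

By Lemma 7, the first has expectation at most
$$C\lambda\beta\sum_{s_1\le s<s_2}2^{(p-1)s}\le C\lambda\big(\beta\Lambda_p(r)\big)^{1/p}.$$
Here the sum is $O((r/\beta)^{1-1/p})$ for $p>1$, and $O(\log2r)$ for $p=1$.

By Jensen's inequality, Lemma 7 and $p<2$, the second has expectation at most
$$C\lambda\sqrt{r\beta}\;2^{-(1-p/2)s_2}\le C\lambda\beta^{1/p}r^{1-1/p}\le C\lambda\big(\beta\Lambda_p(r)\big)^{1/p}.$$

For the third, a geometric sum gives $\mathsf E\|x^{lo}\|_2^2\le CnR^{1-p/2}$. Since $n\le CR^p/\theta^2$ and $\lambda\le C\epsilon$, its expectation is at most
$$C\sqrt r\,(\epsilon/\theta)\,R^{-(2-p)/4}.$$
This is below $1/320$ when $C_0$ is large. We conclude that $\lambda(\beta\Lambda_p(r))^{1/p}\ge c$.

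*Case $0<p<1$.* The triangle inequality replaces Lemma 1. On $\mathcal E$,

$$1\le\lambda\sum_{s\ge s_1}2^{-s}N_s+\frac{16\lambda}{R}\|x^{lo}\|_1 .$$

The first term has expectation at most $C\lambda\beta2^{-(1-p)s_1}\le C\lambda\beta^{1/p}$. Since $\mathsf E\|x^{lo}\|_1\le CnR^{(1-p)/2}$, the second has expectation at most $C(\epsilon/\theta^2)R^{-(1-p)/2}$. This is below $1/40$ when $C_0$ is large. Hence $\lambda\beta^{1/p}\ge c$, whatever the value of $r$.

In both cases, use $\lambda\le C\epsilon$ and let $\beta$ decrease to $3\,\mathrm{err}$. □

We can now state the main result of this section.

**Theorem 9.** *For each $0<p<2$ there are $c,C_0>0$ with the following property. Let $\epsilon>0$, $0<\delta\le1/4$ and $d,r\ge1$, and let $n$ satisfy (2). Suppose that a convex sketch with $r$ counters is simultaneously correct, with probability at least $1-\delta$, on any $d$ given vectors in $\mathbb Z^n$ with entries of magnitude at most $n^{C_0}$. Then*

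$$\Lambda_p(r)\ge\frac{c\,d}{\delta\epsilon^p}.$$

*Proof.* We first make the tests integral. Every magnitude $q^k$ occurring in $\mathcal X$ is at most $2m$, and $m^p\le Cn\log n$. Hence $k\le C\log n$, and the denominator $K^k$ is at most $n^C$. The numerators and denominators of $5/4$ and $b$ are also at most $n^C$. So there is a positive integer $D$ such that, for every test vector $y$, the vector $Dy$ is integral with entries of magnitude at most $n^{C_0}$.

The pair $(A,g)$ is correct on $Dy$ exactly when $(A,\ z\mapsto g(Dz)/D)$ is correct on $y$. The latter pair also has convex sublevel sets. By Lemma 8, every fixed pair therefore errs on the scaled distribution $D\mathcal H$ with probability at least

$$e_0=\min\{0.29,\ c/(\epsilon^p\Lambda_p(r))\}.$$

Draw $d$ inputs independently from $D\mathcal H$, and average over the randomness of the sketch. This gives $1-\delta\le(1-e_0)^d$. Since $\delta\le1/4$, we have $e_0\le1/4$, so $e_0$ equals the second term of the minimum. Finally, $de_0\le-\ln(1-\delta)\le2\delta$. □

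*Remarks.* 1. Take $d=1$, $\delta=1/4$ and $n$ a large fixed power of $1/\epsilon$. For $1<p<2$, a convex sketch needs $\Omega(\epsilon^{-p/(p-1)})$ counters. The exponent always exceeds the value $2$ achieved by medians. It exceeds the value $2+p$ of [5] exactly when $p<\sqrt2$. For $p=1$, no fixed polynomial in $1/\epsilon$ and $\log n$ suffices. For $p<1$, a sufficiently small constant error is unattainable with any number of counters.

2. Take $p=1$, $\delta=1/4$ and $n\ge(2rd)^{C_0}$. Every oblivious embedding of $d$-dimensional subspaces of $\ell_1^n$ into an $r$-dimensional normed space has distortion $\kappa=\Omega(d/\log2r)$. This is immediate if $\kappa>d$, and otherwise follows by taking $\epsilon=\max(1,\kappa-1)$. It removes a logarithm from the $p=1$ bound of [17] and permits any target norm. For $p>1$, our theorem does not supersede the bound of [17], which is specific to the target $\ell_p$.

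## 4 A matching estimator for $1\le p<2$

We now show that Indyk's stable matrix [6], decoded by the $\ell_1$ norm, attains the bound of Theorem 9. Let $\zeta$ be a symmetric $p$-stable variable with characteristic function $e^{-|t|^p}$. We use the standard bound $\Pr\{|\zeta|>t\}\le Ct^{-p}$, which implies $\mathsf E[\zeta^2;|\zeta|\le t]\le Ct^{2-p}$.

*Estimator.* Let the entries of $A\in\mathbb R^{r\times n}$ be independent copies of $\zeta$. For a sufficiently large constant $C_2\ge2$, put

$$T=(C_2rd/\delta)^{1/p},\qquad\mu=\mathsf E\min(|\zeta|,T),\qquad g(z)=\frac{\|z\|_1}{(1-\epsilon/3)\,r\mu}.$$

*Analysis.* Fix a subspace of dimension at most $d$, and take its matrix $U$ from Lemma 2. The rows $Y_1,\dots,Y_r$ of $AU$ are independent copies of $Y=\sum_j\zeta_ju_j$.

**Lemma 10.** *For all $t>0$, $\Pr\{\|Y\|_2>t\}\le Cd\,t^{-p}$.*

*Proof.* By (1), the probability that some summand $\zeta_ju_j$ has norm above $t$ is at most $Cdt^{-p}$. Replace each such summand by zero. The resulting summands are independent and symmetric. Their sum therefore has second moment at most $Ct^{2-p}\sum_j\|u_j\|_2^p\le Cdt^{2-p}$. Apply Markov's inequality. □

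**Theorem 11.** *Let $1\le p<2$, $0<\epsilon\le1$ and $0<\delta\le1/4$. There is a constant $C=C(p)$ such that, if $\Lambda_p(r)\ge Cd/(\delta\epsilon^p)$, then for any fixed subspace of $\mathbb R^n$ of dimension at most $d$, the above sketch is correct on the entire subspace with probability at least $1-\delta$.*

*Proof.* Let $B=\{z:\|Uz\|_p=1\}$. By (1), $B$ lies in the Euclidean unit ball.

Let $\bar Y_i=Y_i$ if $\|Y_i\|_2\le T$, and $\bar Y_i=0$ otherwise. By Lemma 10 and the choice of $C_2$, we have $\Pr\{\|Y\|_2>T\}\le\delta/(2r)$. So no row is changed, except with probability $\delta/2$. Integrating the tail bound gives
$$\sum_i\mathsf E\|\bar Y_i\|_2^2\le CrdT^{2-p}\le C\delta T^2.$$
By Lemma 3 and Markov's inequality, except with probability $\delta/2$,

$$\sup_{z\in B}\Big|\sum_i\big(|\langle\bar Y_i,z\rangle|-\mathsf E|\langle\bar Y_i,z\rangle|\big)\Big|\le CT. \tag{10}$$

For $z\in B$, stability shows that $\langle Y_i,z\rangle$ is distributed as $\zeta$. The quantities $|\langle\bar Y_i,z\rangle|$ and $\min(|\langle Y_i,z\rangle|,T)$ agree when $\|Y_i\|_2\le T$, and otherwise differ by at most $T$. Hence
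$$\big|\mathsf E|\langle\bar Y_i,z\rangle|-\mu\big|\le T/r.$$
Together with (10), this shows that with probability at least $1-\delta$,

$$\sup_{z\in B}\left|\frac{\|AUz\|_1}{r\mu}-1\right|\le\frac{CT}{r\mu}. \tag{11}$$

For $p>1$ we have $\mu\ge c$. For $p=1$, the Cauchy tail and $T\ge2r$ give $\mu\ge c\log2r$. In either case, the right side of (11) is at most $C(d/(\delta\Lambda_p(r)))^{1/p}$. This is at most $\epsilon/3$ when the constant in the hypothesis is large enough. The theorem follows from $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. □

**Corollary 12.** *Fix $1\le p<2$, and let $0<\epsilon\le1$ and $0<\delta\le1/4$. Suppose that $n$ satisfies (2) for the least $r$ allowed by Theorem 11. The minimum number of counters in a convex sketch with failure probability $\delta$ satisfies*

$$r=\Theta\!\left(\Big(\frac{d}{\delta\epsilon^p}\Big)^{1/(p-1)}\right)\quad(1<p<2),\qquad\log2r=\Theta\!\left(\frac d{\delta\epsilon}\right)\quad(p=1).$$

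*This holds for each of three tasks: estimating $d$ given vectors, estimating all pairwise distances among $d+1$ given points, and estimating all vectors in a given $d$-dimensional subspace.*

*Proof.* Each task concerns vectors in a subspace of dimension at most $d$, so Theorem 11 applies. A sketch for any of the tasks solves the first; for the second task, take the origin as one of the points. Any sketch smaller than that of Theorem 11 also satisfies (2), so Theorem 9 applies to it. □

## 5 Conclusions

For $1\le p<2$, $\epsilon\le1$, $\delta\le1/4$ and large domains, the optimal size of a convex sketch is determined by the relation $\Lambda_p(r)=\Theta(d/(\delta\epsilon^p))$. No convex estimator improves on the $\ell_1$ norm of a stable sketch by more than the constant in this relation. Non-convex decoding saves a power of $1/\epsilon$ for $1<p<2$ and an exponential for $p=1$. For $p<1$, it is necessary for obtaining small error at all.

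The lower bound allows every sketching matrix, including the sparse ones of hierarchical sampling. The matching construction is dense, and we have counted only its real-valued counters. We leave open whether the optimal size for $1<p<2$ can be reached with the polylogarithmic update time of [5].

## A Regular vectors

*Proof of Lemma 4.* Let $W\in[1,C]$ be the normalizing constant of the coordinate distribution, and let $h=\sum_{u\ge1}q^{-3u}$, an absolute constant. Direct summation gives

$$m^p=\frac nW(2L+1+h),\qquad\mathsf E\|x^{lo}\|_p^p=\frac nW(L+1),\qquad\mathsf E\|x^{hi}\|_p^p=\frac nW(L+h).$$

When $C_0$ is large, so is $L$, and the last two quantities lie in $[0.45m^p,0.55m^p]$.

Summing the geometric series on either side of $R$ gives $\mathsf E|x_j|^{2p}\le CR^p$. Since $m^p\ge cn$,

$$\mathsf E\sum_j|x_j|^{2p}\le CnR^p\le\frac{C}{C_1}\theta^2m^{2p},$$

where $C$ does not depend on $C_1$. This bounds the variances of $\|x\|_p^p$, $\|x^{lo}\|_p^p$ and $\|x^{hi}\|_p^p$. It also bounds $\mathsf E\|x\|_\infty^{2p}$.

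Fix a small constant $\gamma=\gamma(p)>0$, and take $C_1$ large in terms of $\gamma$. By the inequalities of Chebyshev and Markov, with probability at least $0.99$ all three sums are within $\gamma\theta m^p$ of their means, and $\|x\|_\infty^p\le\gamma\theta m^p$. We also have $R^p\le\theta^2n/C_1\le\gamma\theta m^p$.

Both $(1+\theta)^p-1$ and $1-(1-\theta)^p$ are at least $c\theta$. So for small $\gamma$, the two regularity conditions involving $\|x\|_p$ hold. Moreover, $\|x^{lo}\|_p^p\ge m^p/3$ and $\|x^{hi}\|_p\le0.6^{1/p}m\le\sqrt{0.6}\,m<0.8m$. □
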